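# The exact minimax error for strongly convex finite sums with sampled functional constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how far the $\mathcal O(1/k)$ rate of stochastic gradient projection methods can be improved when the dimension and the number of constraints are unrestricted. We minimize an average of $N$ smooth $\mu$-strongly convex functions under Lipschitz convex constraints satisfying a linear error bound with condition number $\kappa>1$. A randomized method may read $\ell$ components and request values, subgradients and projections from $k$ constraints, with an arbitrarily large fixed budget of requests. The smallest achievable worst-case mean squared error is exactly**

$$\frac1{\mu^2}\left(\frac{\kappa-1}{k+\kappa-1}\,G^2+\frac{N-\ell}{\ell(N-1)}\,\sigma_*^2\right),$$

**where $G$ bounds the objective gradient at the solution and $\sigma_*^2$ bounds the variance of the component gradients there. The lower bound holds even against exponentially many requests in the dimension. Thus neither variance reduction nor reuse of sampled constraints reduces the first term. With suitable stepsizes, the SAGA and L-SVRG forms of the algorithm of Singh and Necoara attain this term asymptotically. For isotropic quadratic components, the L-SVRG form attains it at every iteration.**

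## I. Introduction

When a convex program has too many constraints to handle at once, a common remedy is to sample them. We study the limits of this remedy for the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad h_j(x)\le0\quad\forall j=1:m,\tag{1}$$

where $f$ is smooth and strongly convex and the $h_j$ are convex, possibly nonsmooth. Methods that alternate a gradient step with a step towards one random constraint were developed in [13], [18], [12], and with adaptive stepsizes in [6]. Singh and Necoara [17] combined this scheme with the gradient estimators of [8]. Their algorithm, U-SGP, has mean squared error $\mathcal O(1/k)$ after $k$ iterations, whether it uses SGD, SAGA or L-SVRG. They describe this rate as optimal, but give no lower bound.

The classical lower bounds do not settle the matter. Those of [1], invoked in [18], rely on gradient noise, which variance reduction removes. Those of [14], [19] count oracle calls, so they leave open whether a few sampled constraints, stored and queried many times, give a much better answer. Scenario theory [5] does count sampled constraints, but it controls the probability of violation. Exact worst-case bounds have been studied for unconstrained minimization [7] and for Halpern iterations [4], neither of which involves constraint sampling.

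The main obstacle is the error bound assumed in [17]. It forces every infeasible point to violate a fixed fraction of the constraints. Hence one cannot hide a part of the boundary in a rarely sampled constraint.

*Contributions:* We prove a lower bound under the assumptions of [17] for all randomized methods with oracle access to $k$ constraints (Theorem 4.1). When every $f_i$ is $\mu$-strongly convex, we match it with the same constant, which gives the minimax value in the abstract (Theorem 4.3). We then give stepsizes for which variance reduced U-SGP, with one subgradient per sampled constraint, has the optimal leading term (Theorem 5.2). To our knowledge, the exact value was not known. These are worst-case results over all $n$ and $m$, and both grow at least exponentially with $k$ in our examples.

*Content:* Section II fixes the assumptions and the oracle model. Section III constructs the hard constraints, Section IV computes the minimax error, and Section V returns to U-SGP.

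## II. Preliminaries

We write $[m]=\{1,\dots,m\}$, $(t)_+=\max\{t,0\}$, and $\Pi_{\mathcal Z}$ for the Euclidean projection onto $\mathcal Z$. The symbol $\mathbb E_j$ is the uniform average over $j\in[m]$, and $\mathbf 1$ is the all-ones vector. Let $\mathcal X_j=\{x:h_j(x)\le0\}$. We assume that $\mathcal X=\bigcap_j\mathcal X_j$ is nonempty and denote the solution of (1) by $x^*$. The additional simple set in [17] is taken to be $\mathbb R^n$.

### A. Assumptions

*Assumption 2.1:* Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex, with $0<\mu\le L$. For some $G>0$ and $\sigma_*\ge0$,

$$\|\nabla f(x^*)\|\le G,\qquad\frac1N\sum_{i=1}^N\|\nabla f_i(x^*)-\nabla f(x^*)\|^2\le\sigma_*^2.$$

*Assumption 2.2:* Each $h_j$ is convex and $1$-Lipschitz, and for some $\kappa>1$,

$$\operatorname{dist}^2(x,\mathcal X)\le\kappa\,\mathbb E_j[(h_j(x))_+^2]\quad\forall x\in\mathbb R^n.$$

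These are Assumptions 2.4 and 2.5 of [17] after dividing the constraints by their Lipschitz constant. In the notation used there, $\kappa=cB_h^2$.

Fix $\mu,L,G,\sigma_*,\kappa$ and $N$. Let $\mathcal P$ be the class of problems (1), with arbitrary $n$ and $m$, that satisfy both assumptions and in which every $f_i$ is $\mu$-strongly convex.

### B. Oracle model

Let $1\le\ell\le N$ and $k\ge1$. An *$(\ell,k,Q)$-method* is a randomized algorithm that knows $n$, $m$ and the parameters of $\mathcal P$, and may adaptively do the following:

- read at most $\ell$ of the functions $f_i$ in full;
- make at most $Q$ queries $(j,x)$, involving at most $k$ distinct indices $j$.

A query returns $h_j(x)$, a subgradient of $h_j$ at $x$, and $\Pi_{\mathcal X_j}(x)$. The subgradient selection is part of the problem. The output $\hat x$ may be any point. For example, $k$ iterations of U-SGP form an $(N,k,k)$-method, whatever the stepsizes and averaging.

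We set

$$\Phi_k=\frac{\kappa-1}{k+\kappa-1},\qquad\Psi_\ell=\frac{N-\ell}{\ell(N-1)},\qquad\mathcal R(\ell,k)=\frac{\Phi_kG^2+\Psi_\ell\sigma_*^2}{\mu^2},$$

with $\Psi_\ell=0$ when $N=1$.

## III. A hard family of constraints

We first construct polytopes that satisfy the error bound, although any $k$ of them are invariant under projection onto a subspace far from the solution. We then thicken them, so that the oracle does not reveal the missing directions.

### A. Polytopes with invariant subspaces

Fix $k\ge1$ and $\varepsilon\in(0,1)$. Choose $a,\delta>0$ such that, with $b=a^2+k\delta$,

$$\kappa_1:=1+\frac{b^2}{a^2}<\kappa,\qquad\Phi':=\frac{a^2}{a^2+k(1+\delta)^2}>\left(1-\frac\varepsilon2\right)\Phi_k.$$

It suffices to take $a^2$ slightly below $\kappa-1$ and then $\delta$ small. Fix $\kappa_0\in(\kappa_1,\kappa)$ and an integer $K>k$ with $K/(K-k)\le\kappa_1$. Let $\mathcal T$ be the family of $k$-element subsets of $[K]$, and choose $\tau>0$ so small that

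$$\Phi'\ge\left(1-\frac\varepsilon2\right)\Phi_k\,(1+|\mathcal T|\tau^2).\tag{2}$$

None of these choices depends on $m$.

Let $m$ be a multiple of $K$, and split $[m]$ into $K$ equal classes labelled by $[K]$. We say that $j$ *fixes* $T\in\mathcal T$ if the label of its class is not in $T$. Each $T$ is fixed by a fraction $(K-k)/K$ of the indices, but any $k$ indices leave some $T$ unfixed. This is the access pattern of replicated secret sharing [11]. Coordinates missed by a whole sample are also used in [16].

We work in $E=\mathbb R^{m+1}\times\mathbb R^{\mathcal T}$. With $e_0,\dots,e_m$ the standard basis of the first factor, put

$$w_0=e_0,\qquad w_i=(1+\delta)e_0+ae_i\quad(i\in[m]).$$

Write $z\in E$ uniquely as $z=(p,y)$ with $p=\sum_{i=0}^m\lambda_iw_i$. Note that $\lambda_i=p_i/a$ for $i\ge1$. Define the affine functions

$$\Delta(z)=1-\sum_{i=0}^m\lambda_i,\qquad\Gamma(z)=\sum_{T\in\mathcal T}\left(1-\frac{y_T}\tau\right),\qquad r=\Delta+\Gamma,$$

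and the polytopes

$$\begin{aligned}\mathcal Z&=\{z:\lambda\ge0,\ \Delta=0,\ y=\tau\mathbf1\},\\ \mathcal Z_j&=\{z:\lambda\ge0,\ 0\le\Delta\le\min(b\lambda_j,\Gamma),\ 0\le y\le\tau\mathbf1,\ y_T=\tau\text{ if }j\text{ fixes }T\}.\end{aligned}$$

Then $\mathcal Z\subseteq\mathcal Z_j$. The function $r$ vanishes on $\mathcal Z$ and is nonnegative on $\mathcal Z_j$. Since $\langle e_0,w_i\rangle\ge1$ for all $i$, the point of $\mathcal Z$ nearest the origin is $z^*=(e_0,\tau\mathbf1)$.

*Lemma 3.1:* If $m$ is large enough, then

$$\operatorname{dist}^2(z,\mathcal Z)\le\kappa_0\,\mathbb E_j[\operatorname{dist}^2(z,\mathcal Z_j)]\quad\forall z\in E.$$

*Proof:* Let $z\notin\mathcal Z$, $\bar z=\Pi_{\mathcal Z}(z)$, $d=\|\bar z-z\|$ and $\phi=\langle\bar z-z,\cdot-\bar z\rangle$. It suffices to find affine functions $\phi_j$ with

$$\phi_j\ge0\text{ on }\mathcal Z_j,\qquad\mathbb E_j[\phi_j]=\phi,\qquad\mathbb E_j\|\nabla\phi_j\|^2\le\kappa_0d^2.\tag{3}$$

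Indeed, these give $d^2=-\mathbb E_j[\phi_j(z)]\le\mathbb E_j[\|\nabla\phi_j\|\operatorname{dist}(z,\mathcal Z_j)]$, and the Cauchy–Schwarz inequality finishes the proof.

Write $\bar z-z=(s,s')$, $q=\min_{0\le i\le m}\langle s,w_i\rangle$ and $q_i=\langle s,w_i\rangle-q\ge0$. The minimum of $\phi$ on $\mathcal Z$ is zero, so

$$\phi=\chi+\langle s',y-\tau\mathbf1\rangle,\qquad\text{where }\ \chi:=\langle s,p\rangle-q=\sum_{i=0}^mq_i\lambda_i-q\Delta.$$

For $v\in\mathbb R^{\mathcal T}$, define

$$\psi_j^v=\frac K{K-k}\sum_{T\text{ fixed by }j}v_T(y_T-\tau).$$

This function vanishes on $\mathcal Z_j$. Moreover, $\mathbb E_j[\psi_j^v]=\langle v,y-\tau\mathbf1\rangle$ and $\mathbb E_j\|\nabla\psi_j^v\|^2\le\kappa_1\|v\|^2$. Choose $\theta>0$, independently of $m$ and $z$, such that

$$\sqrt{\kappa_1}+\theta(1+\sqrt{\kappa_1})\sqrt{|\mathcal T|}/\tau\le\sqrt{\kappa_0}.\tag{4}$$

*Case 1: $q\le\theta d$.* Take

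$$\phi_j=\big(\chi+\psi_j^{s'}\big)+(q)_+\big(\Gamma+\psi_j^{\mathbf1/\tau}\big).$$

It is nonnegative on $\mathcal Z_j$, because $0\le\Delta\le\Gamma$ there. The two brackets average to $\phi$ and $0$. Their gradients have root mean square norms at most $\sqrt{\kappa_1}\,d$ and $(1+\sqrt{\kappa_1})\sqrt{|\mathcal T|}/\tau$, respectively. Hence (4) gives (3).

*Case 2: $q>\theta d$.* Since $s_0=\langle s,w_0\rangle\ge q>0$, we have $q\le\|s\|$ and $q_i\ge\delta q+as_i$ for $i\in[m]$. Let

$$\mathcal G=\{i\in[m]:as_i\ge-\delta q/2\}.$$

Every other $i\in[m]$ has $|s_i|>\delta\theta d/(2a)$, so $m-|\mathcal G|\le4a^2/(\delta\theta)^2$. For large $m$, uniformly in $z$, it follows that $|\mathcal G|\ge2b/\delta$ and $m/|\mathcal G|\le\kappa_0/\kappa_1$. For $j\in\mathcal G$, put

$$\chi_j=\chi+qb\Big(\lambda_j-\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\lambda_i\Big).$$

For $i\in\mathcal G$ we have $q_i\ge\delta q/2\ge qb/|\mathcal G|$. Therefore $\chi_j\ge q(b\lambda_j-\Delta)\ge0$ on $\mathcal Z_j$. The functions $\chi_j$ average to $\chi$ over $\mathcal G$, and $\nabla\lambda_j=e_j/a$, so

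$$\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\|\nabla\chi_j\|^2\le\|s\|^2+\frac{q^2b^2}{a^2}\le\kappa_1\|s\|^2.$$

Take $\phi_j=(m/|\mathcal G|)\chi_j+\psi_j^{s'}$ for $j\in\mathcal G$, and $\phi_j=\psi_j^{s'}$ otherwise. The two summands depend on orthogonal blocks. Hence $\mathbb E_j\|\nabla\phi_j\|^2\le\kappa_0\|s\|^2+\kappa_1\|s'\|^2$, and (3) holds. ■

From now on $m$ is fixed as in Lemma 3.1. For $J\subseteq[m]$, define

$$H_J=\operatorname{span}\{w_j:j\in J\}\times\{y:y_T=0\text{ if no }j\in J\text{ fixes }T\},$$

and let $P_J$ be the orthogonal projection onto $H_J$. These subspaces increase with $J$.

*Lemma 3.2:* There is $\gamma>0$ such that, whenever $|J|\le k$, $j\in J$ and $z\in\mathcal Z_j$,

$$P_Jz\in\mathcal Z_j,\qquad r(P_Jz)\ge r(z)+\gamma\|z-P_Jz\|.\tag{5}$$

Moreover, for every $J$ with $|J|\le k$,

$$\|z^*-P_Jz^*\|^2\ge(1-\varepsilon/2)\,\Phi_k\|z^*\|^2.\tag{6}$$

*Proof:* Let $t=|J|$ and $\omega=(1+\delta)/(a^2+t(1+\delta)^2)$. On the first block, $P_J$ leaves $w_i$ unchanged for $i\in J$. Taking inner products with these vectors shows that

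$$P_Jw_i=\omega_i\sum_{j\in J}w_j\quad(i\notin J),\qquad\omega_0=\omega,\quad\omega_i=(1+\delta)\omega\ \ (i\ge1).$$

Thus $P_J$ removes each weight $\lambda_i$ with $i\notin J$. In doing so it adds $\omega_i\lambda_i$ to every $\lambda_j$ with $j\in J$, and adds $(1-t\omega_i)\lambda_i$ to $\Delta$. We have

$$1-t\omega_i\ge1-t(1+\delta)\omega\ge\Phi',\qquad\frac{1-t\omega_i}{\omega_i}\le\frac1\omega-t=\frac{a^2}{1+\delta}+t\delta\le b.$$

Hence the conditions $\lambda\ge0$ and $0\le\Delta\le b\lambda_j$ are preserved.

On the second block, $P_J$ sets to zero the coordinates fixed by no member of $J$ and keeps the others. At least one coordinate is set to zero, so $\Gamma(P_Jz)\ge1\ge\Delta(P_Jz)$. This proves $P_Jz\in\mathcal Z_j$.

The first block moves by at most $\|w_1\|\sum_{i\notin J}\lambda_i$, while $\Delta$ increases by at least $\Phi'\sum_{i\notin J}\lambda_i$. The second block moves by at most $\tau$ times the increase of $\Gamma$. So (5) holds with $\gamma=\min(\Phi'/\|w_1\|,1/\tau)$.

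Finally, $\|e_0-P_Je_0\|^2=1-t(1+\delta)\omega\ge\Phi'$, and (6) follows from (2). ■

### B. Thickening the polytopes

Choose $\eta>0$ with $4\eta\|\nabla r\|\le\kappa_0^{-1/2}-\kappa^{-1/2}$. For a linear isometry $U:E\to\mathbb R^n$, define

$$\mathcal X_j=\{Uz+v:z\in\mathcal Z_j,\ \|v\|\le\eta r(z)\},\qquad h_j=\operatorname{dist}(\cdot,\mathcal X_j).\tag{7}$$

These sets are compact and convex, since $r$ is affine. As the subgradient we use $(x-\Pi_{\mathcal X_j}(x))/h_j(x)$ outside $\mathcal X_j$, and zero on $\mathcal X_j$. The projection therefore determines the whole oracle answer.

*Lemma 3.3:* The functions (7) satisfy Assumption 2.2, and $\mathcal X=U\mathcal Z$.

*Proof:* Let $x\in\mathbb R^n$ and $d=\operatorname{dist}(x,U\mathcal Z)$. Since $U\mathcal Z\subseteq\mathcal X_j$, we have $h_j(x)\le d$. Write $\Pi_{\mathcal X_j}(x)=Uz+v$ as in (7). Because $r$ vanishes on $\mathcal Z$,

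$$\|v\|\le\eta\|\nabla r\|\operatorname{dist}(z,\mathcal Z)\le\eta\|\nabla r\|(\|v\|+2d).$$

As $\eta\|\nabla r\|\le1/4$, this gives $\|v\|\le4\eta\|\nabla r\|d$. Thus $\operatorname{dist}(x,U\mathcal Z_j)\le h_j(x)+4\eta\|\nabla r\|d$.

Lemma 3.1 remains valid for the sets $U\mathcal Z_j$ in $\mathbb R^n$, since the component of $x$ orthogonal to $UE$ adds the same amount to every squared distance. By Minkowski's inequality,

$$\kappa_0^{-1/2}d\le\big(\mathbb E_j[h_j(x)^2]\big)^{1/2}+4\eta\|\nabla r\|d.$$

Hence $d^2\le\kappa\,\mathbb E_j[h_j(x)^2]$, which also shows that $\bigcap_j\mathcal X_j=U\mathcal Z$. ■

Set $\xi=\min(\eta\gamma,\sqrt{\varepsilon/2})$, and let $x_J^\perp$ be the component of $x$ orthogonal to $UH_J$. We call $x$ *$J$-blind* if

$$\|U^\top x_J^\perp\|\le\xi\|x_J^\perp\|.$$

Let $\mathcal X_{j,J}$ be defined as in (7), with $\mathcal Z_j\cap H_J$ in place of $\mathcal Z_j$. It depends on $U$ only through the restriction $U|_{H_J}$.

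*Lemma 3.4:* If $|J|\le k$, $j\in J$ and $x$ is $J$-blind, then $\Pi_{\mathcal X_j}(x)=\Pi_{\mathcal X_{j,J}}(x)$.

*Proof:* Let $z\in\mathcal Z_j$, $z'=P_Jz$ and $u=x-Uz'$. Then $u_J^\perp=x_J^\perp$, and $U(z-z')$ is orthogonal to $UH_J$. Therefore

$$\langle u,U(z-z')\rangle=\langle U^\top x_J^\perp,z-z'\rangle\le\xi\|u\|\,\|z-z'\|.$$

Pairing $x-Uz$ with $u/\|u\|$ gives $\|x-Uz\|\ge\|u\|-\xi\|z-z'\|$, which is also true when $u=0$. By (5), $z'\in\mathcal Z_j\cap H_J$ and

$$\|x-Uz\|-\eta r(z)\ge\|x-Uz'\|-\eta r(z').$$

Since $h_j(x)=\min_{z\in\mathcal Z_j}(\|x-Uz\|-\eta r(z))_+$, the point $x$ has the same distance to $\mathcal X_j$ and to its subset $\mathcal X_{j,J}$. Uniqueness of the projection gives the claim. ■

## IV. Minimax analysis

We now choose $U$ at random. Combining a random embedding with an oracle that ignores small components is a technique used by Woodworth and Srebro [19]. The factor $\Psi_\ell$ is the classical minimax risk for estimating the mean of a finite population [3].

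*Theorem 4.1:* Let $1\le\ell\le N$, $k\ge1$ and $\varepsilon\in(0,1)$. There exist $m$, $n_0$ and $c_0>0$ with the following property. For every $n\ge n_0$, there is a distribution on problems in $\mathcal P$, with $2n$ variables and $m$ constraints, such that every $(\ell,k,Q)$-method with $Q\le e^{c_0n}$ satisfies

$$\mathbb P\left(\|\hat x-x^*\|^2\ge(1-\varepsilon)\mathcal R(\ell,k)\right)\ge1-e^{-c_0n}.$$

In these problems, every $f_i$ is a quadratic with Hessian $\mu I$.

*Proof:* After rescaling the objective and the variables, we may assume $\mu=1$ and $G=\|z^*\|$.

*The instance.* In $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$ and $\bar e=\frac1N\sum_{i=1}^Ne_i$, let

$$u_i=\Theta e_0+\sigma_*\sqrt{N/(N-1)}\,(e_i-\bar e),\qquad i\in[N].$$

The second term is omitted if $N=1$. These vectors have mean $\bar u=\Theta e_0$ and variance at most $\sigma_*^2$.

For $I\subseteq[N]$, put $H'_I=\operatorname{span}\{u_i:i\in I\}$. If $|I|=\ell$, symmetry shows that the projection of $\bar u$ onto $H'_I$ is a multiple of $\frac1\ell\sum_{i\in I}u_i$. This average is $\bar u$ plus a vector orthogonal to $e_0$, of squared norm $\Psi_\ell\sigma_*^2$. So, for large $\Theta$ and all $|I|\le\ell$,

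$$\operatorname{dist}^2(\bar u,H'_I)\ge\frac{\Theta^2\Psi_\ell\sigma_*^2}{\Theta^2+\Psi_\ell\sigma_*^2}\ge\left(1-\frac\varepsilon2\right)\Psi_\ell\sigma_*^2.\tag{8}$$

If $\Psi_\ell\sigma_*^2=0$, the resulting bound is trivial and we take $\Theta=0$.

Let $U:E\to\mathbb R^n$ and $U':\mathbb R^{N+1}\to\mathbb R^n$ be independent, uniformly distributed linear isometries. On $\mathbb R^n\times\mathbb R^n$, define

$$f_i(x,x')=\tfrac12\|x\|^2+\tfrac12\|x'-U'u_i\|^2,$$

and impose the constraints (7) on $x$ only. By Lemma 3.3, the problem belongs to $\mathcal P$ and its solution is $(Uz^*,U'\bar u)$.

*An ideal run.* Fix the random seed of the method. Let $I$ and $J$ be the sets of objective and constraint indices used so far, including the current request. In the ideal run, each constraint query is answered using $\mathcal X_{j,J}$ instead of $\mathcal X_j$.

Expose $U|_{H_J}$ and $U'|_{H'_I}$ as these sets grow. The exposed restrictions determine all ideal answers, and hence the next request. By induction, conditionally on everything exposed, $U|_{H_J^\perp}$ is a uniform isometry into $(UH_J)^\perp$. The same holds for $U'$.

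For a fixed unit vector $v$ and a uniform unit vector $u$ in $\mathbb R^{n'}$, one has $\mathbb P(|\langle u,v\rangle|>t)\le2e^{-n't^2/2}$ [2, Lemma 2.2]. Let $\bar n=\max(\dim E,N+1)$. Apply this bound, with $t=\xi/\sqrt{\bar n}$, to the images of an orthonormal basis of $H_J^\perp$. It shows that each query fails to be $J$-blind with probability at most

$$\pi_n=2\bar n\exp\left(-\frac{(n-\bar n)\xi^2}{2\bar n}\right).$$

The same bound applies to the two blocks of the output, with blindness of the second block defined through $U'$ and $H'_I$.

Take $c_0=\xi^2/(8\bar n)$. For large $n$ we have $(Q+2)\pi_n\le e^{-c_0n}$. Outside an event of this probability, all ideal queries and both output blocks are blind. By Lemma 3.4 and induction on the requests, the real run then coincides with the ideal run.

*The error.* Let $x$ be the first block of the output and $z=z^*-P_Jz^*$. Blindness gives

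$$\|x-Uz^*\|^2\ge\|x_J^\perp-Uz\|^2\ge\|x_J^\perp\|^2-2\xi\|x_J^\perp\|\|z\|+\|z\|^2\ge(1-\xi^2)\|z\|^2.$$

In the same way, the squared error of the second block is at least $(1-\xi^2)\operatorname{dist}^2(\bar u,H'_I)$. Adding the two bounds and using (6), (8) and $\xi^2\le\varepsilon/2$ proves the theorem. ■

For the upper bound, we solve the sampled problem by cutting planes and apply Maurey's sampling argument [15] to the optimality condition.

*Lemma 4.2:* For every $\eta>0$, there is an $(\ell,k,Q)$-method, with $Q$ independent of $n$ and $m$, such that on every problem in $\mathcal P$,

$$\mathbb E\|\hat x-x^*\|^2\le\mathcal R(\ell,k)+2\eta\sqrt\kappa\,G/\mu.$$

It uses only values and subgradients of the constraints.

*Proof:* Draw a uniform $\ell$-element set $I\subseteq[N]$, and let $f_I$ be the average of its components. Independently, draw $j_1,\dots,j_k$ uniformly with replacement. Maintain a polyhedron, initially $\mathbb R^n$, and let $x$ minimize $f_I$ over it. If some $h_{j_t}(x)>\eta$, add the linearization of that constraint at $x$ and repeat. Otherwise output $\hat x=x$.

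The polyhedron always contains $\mathcal X$. Each cut moves the minimizer by at least $\eta$, and so raises the optimal value by at least $\mu\eta^2/2$. The total increase is at most

$$f_I(x^*)-\min f_I\le\frac{\|\nabla f_I(x^*)\|^2}{2\mu}\le\frac{(G+\sqrt N\sigma_*)^2}{2\mu}.$$

This bounds the number of queries.

Let $g=-\nabla f(x^*)$. Optimality of $x^*$ and Assumption 2.2 give

$$\langle g,x-x^*\rangle\le\|g\|\operatorname{dist}(x,\mathcal X)\le\sqrt\kappa\,\|g\|\big(\mathbb E_j[(h_j(x))_+^2]\big)^{1/2}.\tag{9}$$

Thus $g$ is a subgradient of the right-hand side at $x^*$. We use the following chain rule [10, Theorem D.4.3.1]. If $\varphi,F_1,\dots,F_m$ are finite convex functions and $\varphi$ is nondecreasing in each argument, then every subgradient of $\varphi\circ F$ at $x$ has the form $\sum_j\pi_js_j$, with $\pi\in\partial\varphi(F(x))$ and $s_j\in\partial F_j(x)$. With $F_j=(h_j)_+$, it yields

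$$g=\mathbb E_j[\lambda_js_j],\qquad\lambda_j\ge0,\qquad\mathbb E_j[\lambda_j^2]\le\kappa\|g\|^2,\qquad s_j\in\partial(h_j)_+(x^*).$$

Set $\hat g=(k+\kappa-1)^{-1}\sum_{t=1}^k\lambda_{j_t}s_{j_t}$. Since $\|s_j\|\le1$, splitting into bias and variance gives

$$\mathbb E\|g-\hat g\|^2\le\frac{(\kappa-1)^2+k(\kappa-1)}{(k+\kappa-1)^2}\|g\|^2\le\Phi_kG^2.$$

The vector $\zeta=\nabla f(x^*)-\nabla f_I(x^*)$ is centered and independent of $\hat g$. The variance formula for sampling without replacement gives $\mathbb E\|\zeta\|^2\le\Psi_\ell\sigma_*^2$.

Let $u=\hat x-x^*$. Since $\langle\nabla f_I(\hat x),u\rangle\le0$, strong convexity yields $\mu\|u\|^2\le\langle g+\zeta,u\rangle$. By Young's inequality,

$$\mu^2\|u\|^2\le\|g-\hat g+\zeta\|^2+2\mu\langle\hat g,u\rangle.$$

Finally, $\langle s_{j_t},u\rangle\le(h_{j_t}(\hat x))_+\le\eta$, so $\mathbb E\langle\hat g,u\rangle\le\eta\sqrt\kappa\,G$. Taking expectations completes the proof. ■

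*Theorem 4.3:* For all $1\le\ell\le N$ and $k\ge1$,

$$\inf_{Q<\infty}\ \inf_{(\ell,k,Q)\text{-methods}}\ \sup_{\mathcal P}\ \mathbb E\|\hat x-x^*\|^2=\mathcal R(\ell,k).$$

*Proof:* For the lower bound, fix $Q$, and let $n\to\infty$ and then $\varepsilon\to0$ in Theorem 4.1. For the upper bound, let $\eta\to0$ in Lemma 4.2. ■

## V. Optimal stepsizes for U-SGP

With relaxation parameter $\beta=1$, the algorithm of [17] reads

$$v_t=x_t-\alpha_t\nu_t,\qquad x_{t+1}=v_t-\frac{(h_{j_t}(v_t))_+}{\|\nabla h_{j_t}(v_t)\|^2}\nabla h_{j_t}(v_t).$$

Here $\nu_t$ estimates $\nabla f(x_t)$, the index $j_t$ is a fresh uniform sample, $\nabla h_j$ is a subgradient, and $0/0=0$. We use the following condition from [8], in the form (9)–(10) of [17].

*Assumption 5.1:* There are constants $A,B,C,D_1,D_2\ge0$ and $\rho\in(0,1]$, and a random sequence $\sigma_t^2$, such that, conditionally on the past, $\mathbb E[\nu_t]=\nabla f(x_t)$ and

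$$\begin{aligned}\mathbb E\|\nu_t-\nabla f(x^*)\|^2&\le AL\|x_t-x^*\|^2+B\sigma_t^2+D_1,\\ \mathbb E[\sigma_{t+1}^2]&\le(1-\rho)\sigma_t^2+CL\|x_t-x^*\|^2+D_2.\end{aligned}$$

SAGA and L-SVRG satisfy it with $D_1=D_2=0$ [8]. Define

$$\Lambda=\frac L{\mu^2}\Big(A+\frac{BC}\rho\Big),\qquad t_0=\Lambda+2,\qquad S=(\kappa-1)G^2+D_1+\frac{BD_2}\rho,$$

and the Lyapunov function

$$W_t=(t+t_0)^2\,\mathbb E\|x_t-x^*\|^2+\frac B{\rho\mu^2}\mathbb E[\sigma_t^2].$$

*Theorem 5.2:* Let Assumptions 2.1 and 2.2 hold, and let $k\ge1$.

(i) Under Assumption 5.1, the stepsizes $\alpha_t=1/(\mu(t+t_0+1))$ give

$$\mathbb E\|x_k-x^*\|^2\le\frac S{\mu^2k}+\frac{3\mu^2W_0+2\Lambda S\ln(k+1)}{\mu^2k^2}.$$

(ii) Suppose that $f_i(x)=\frac\mu2\|x-u_i\|^2$, $x_0=\frac1N\sum_iu_i$, and $\nu_t$ is the L-SVRG estimate. Then the stepsizes $\alpha_t=1/(\mu(t+\kappa))$ give

$$\mathbb E\|x_k-x^*\|^2\le\mathcal R(N,k).$$

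*Proof:* Let $g=-\nabla f(x^*)$, $d_t=\operatorname{dist}(v_t,\mathcal X)$ and $y_t=v_t-x^*-\alpha_tg$. The subgradient inequality gives

$$\|x_{t+1}-x^*\|^2\le\|v_t-x^*\|^2-(h_{j_t}(v_t))_+^2.$$

Also, $\|v_t-x^*\|^2=\|y_t\|^2+2\alpha_t\langle g,v_t-x^*\rangle-\alpha_t^2\|g\|^2$. Average over $j_t$, and use (9), Assumption 2.2 and $2\alpha_t\|g\|d_t-d_t^2/\kappa\le\kappa\alpha_t^2\|g\|^2$. We obtain

$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|y_t\|^2+(\kappa-1)\alpha_t^2G^2.\tag{10}$$

(i) Since $y_t=x_t-x^*-\alpha_t(\nu_t-\nabla f(x^*))$, strong convexity and Assumption 5.1 give

$$\mathbb E\|y_t\|^2\le(1-2\mu\alpha_t+AL\alpha_t^2)\,\mathbb E\|x_t-x^*\|^2+\alpha_t^2(B\,\mathbb E[\sigma_t^2]+D_1).$$

Multiply (10) by $(t+t_0+1)^2$, and add $B/(\rho\mu^2)$ times the recursion for $\sigma_t^2$. This yields

$$W_{t+1}\le\Big(1+\frac\Lambda{(t+t_0)^2}\Big)W_t+\frac S{\mu^2}.$$

The product of the factors in parentheses from index $t$ onwards is at most

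$$\exp\Big(\frac\Lambda{t+t_0-1}\Big)\le\min\Big(3,\ 1+\frac{2\Lambda}{t+1}\Big).$$

Hence $W_k\le3W_0+S(k+2\Lambda\ln(k+1))/\mu^2$, and (i) follows.

(ii) All components have the same Hessian, so the L-SVRG estimate equals $\nabla f(x_t)$. The gradient step is then a Halpern step [9] anchored at $x_0$, and $y_t=(1-\mu\alpha_t)(x_t-x^*)$. Moreover, $\|x_0-x^*\|^2\le G^2/\mu^2$ and $\Phi_0=1$. The claim follows from (10) by induction, because

$$\Big(1-\frac1{t+\kappa}\Big)^2\Phi_t+\frac{\kappa-1}{(t+\kappa)^2}=\Phi_{t+1}.\qquad■$$

For SAGA and L-SVRG, the leading term in (i) is $(\kappa-1)G^2/(\mu^2k)$, and its ratio to $\mathcal R(N,k)$ tends to one. The comparison does not rely on a distant starting point: for $\ell=N$, the hard instances have $\|x^*\|=G/\mu$. The objectives in (ii) are those of the experiments in [17]. They include the objectives of Theorem 4.1, so for them U-SGP is exactly minimax optimal at every $k$, over constraints satisfying Assumption 2.2.

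Our results also clarify Theorem 4.4 of [17]. The dominant terms displayed there vanish when $D_1=D_2=0$, whereas its proof carries an additional term in $\|\nabla f(x^*)\|^2$. Theorem 4.1 shows that this term must be kept.

## VI. Conclusions

For strongly convex components under a linear error bound, the dimension-free minimax error is the sum of an objective sampling term and a constraint sampling term. Variance reduction removes the former. The latter equals $(\kappa-1)G^2/(\mu^2(k+\kappa-1))$, and it cannot be lowered by adaptive sampling, exact projections or repeated queries.

The lower bound uses nonsmooth constraints in high dimension, accessed through an oracle. It does not exclude faster rates in fixed dimension, for affine constraints, or for methods given a complete description of each sampled constraint.
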